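\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pre}{\preccurlyeq}

\begin{document}
\title{An allocation scheme with a sharp finite sample bound for estimating the reliability of a parallel--series system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a five stage design and an exactly unbiased estimator for the reliability of a parallel--series system, or of any series connection of coherent subsystems, from a fixed number $T$ of component tests. The variance is at most $Q(1+CD/T)$, where $Q$ is the first order lower bound, $D$ is explicit and $C$ is an absolute constant. This holds for every $T$ above a stated threshold, however large the system and however rare the failures. Lower bounds for all unbiased sequential procedures show that the order of $D$ cannot be improved.
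\end{abstract}

\section{Introduction}

When the reliability of a system is estimated by testing its components, the precision of the estimate depends on how the tests are shared among them. The best shares depend on the unknown reliabilities, so they have to be learned during the experiment. Berry \cite{berry} studied fixed sample sizes, Page \cite{page} allocation by coefficients of variation, and Hardwick and Stout \cite{hs} Bayes designs for two populations. First order optimal schemes were given in \cite{rekab} for a series system, and in \cite{btt11} for a parallel--series system with prescribed subsystem sample sizes. In \cite{btt}, Benkamra, Terbeche and Tlemcani fixed only the total sample size $T$. They found a lower bound $Q$ of order $1/T$ and a hybrid two stage design for which $T(\Var\hat R-Q)\to0$. The quantity $\Var\hat R$ in their theorem is the variance formula for fixed sample sizes, evaluated at the random allocation. A Bayesian version is in \cite{bayes}. For a product of means, a nearly second order three stage design is given in \cite{btt15}, and second order Bayes efficiency is studied in \cite{song}.

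The optimality theorems for these adaptive schemes let $T$ grow while the system stays fixed. They do not say how many tests are needed when the components are numerous or seldom fail. Finite sample bounds are known for linear functions of the means \cite{cma,lsz}. For smooth nonlinear functions, \cite{baharav} bounds the sample size needed for a given accuracy with high probability. Mendo \cite{mendo} gives unbiased, nearly efficient estimators of ratios for two populations, with a random total sample size.

This paper improves the main theorem of \cite{btt}. We give a design with exactly $T$ tests and an unbiased estimator whose true variance satisfies
\[
Q\le \Var\hat R\le Q\Big(1+\frac{CD}{T}\Big),\qquad
D=\frac{TQ}{R^2}+\sum_{j}\Big(\sum_{i\in S_j}\frac1{\sqrt{p_i(1-p_i)}}\Big)^2,
\]
for all $T$ above the threshold (\ref{hyp}). Here $R$ is the system reliability, the $p_i$ are the component reliabilities, the $S_j$ are the subsystems, and $D$ does not depend on $T$. The excess $o(T^{-1})$ of \cite{btt} thus becomes $O(T^{-2})$, and the subsystems may be arbitrary coherent structures. Moreover $C$ is absolute, so the system and the reliabilities may vary with $T$. We know of no earlier bound of this kind for system reliability. For example, take $n$ subsystems, each made of two parallel components which fail with probability $n^{-1/2}$. The first stage of the design in \cite{btt} exceeds the budget unless $T$ is at least of order $n^2$. Our design has $\Var\hat R/Q\to1$ as soon as $T/n^{3/2}\to\infty$.

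Three ingredients are borrowed. Inverse sampling goes back to Haldane \cite{haldane} and is used for a pilot in \cite{mendo}. Running independent adaptive experiments, each of which supplies the weights for the other, is the cross-fitting idea of \cite{lo,lsz}. The lower bounds use the information inequalities of Bhattacharyya \cite{bhatt}, Wolfowitz \cite{wolf} and Seth \cite{seth}.

Section \ref{prelim} contains the notation, an identity for the variance and moment bounds for one subsystem. Section \ref{lower} gives the lower bounds. The design and the main theorem are in Section \ref{design}. Section \ref{examples} applies the results to large systems, and the final section lists what remains open.

\section{Preliminary results}\label{prelim}

The system $S$ has $N$ independent components, partitioned into subsystems $S_1,\dots,S_n$ which are connected in series. Component $i$ works with probability $p_i\in(0,1)$. Put $q_i=1-p_i$, $\sigma(z)=\sqrt{z(1-z)}$ and $\sigma_i=\sigma(p_i)$. Each subsystem is \emph{coherent}: its state is a nondecreasing Boolean function which depends on each of its components. Its reliability function $f_j$ is multi-affine, that is, affine in each variable. Both $f_j$ and $\partial_if_j$, $i\in S_j$, are positive on the open unit cube. We write
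\[
f=\prod_jf_j,\qquad R_j=f_j(p),\qquad R=f(p).
\]
The system is parallel--series when $f_j(p)=1-\prod_{i\in S_j}q_i$ for all $j$.

For $i\in S_j$ define
\[
g_i(z)=\frac{\sigma(z_i)\,\partial_if_j(z)}{f_j(z)},\qquad
s_j(z)=\sum_{i\in S_j}g_i(z),\qquad s(z)=\sum_js_j(z).
\]
The argument is omitted when it is $p$. Since $z_i\partial_if_j(z)\le f_j(z)$,
\begin{equation}\label{gbound}
g_i(z)\le1/\sigma(z_i).
\end{equation}
Set
\[
Q=\frac{R^2s^2}{T},\qquad t_i=\frac{Tg_i}{s}.
\]
For a parallel--series system $g_i=\frac{1-R_j}{R_j}\sqrt{p_i/q_i}$, so $Q$ and $t=(t_i)$ are the lower bound and the ideal allocation of \cite{btt}. Finally let
\[
L_j=\sum_{i\in S_j}\frac1{\sigma_i},\qquad \Lambda=\sum_jL_j^2,\qquad
D=s^2+\Lambda,\qquad H=\max_j\sum_{i\in S_j}\frac1{\sigma_i^2},
\]
and $\beta_i=L_j/\sigma_i$ for $i\in S_j$. Then $s_j\le L_j$ and $\sum_i\beta_i=\Lambda\le NH$.

Let $\bar x$ be the vector of sample means under a fixed allocation $m=(m_i)$. Expanding $f$ about $p$ gives orthogonal terms, so the variance of $f(\bar x)$ is
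\begin{equation}\label{V}
V(m)=\sum_{A\ne\emptyset}\big(\partial_Af(p)\big)^2\prod_{i\in A}\frac{\sigma_i^2}{m_i}
=R^2\Big[\sum_i\frac{g_i^2}{m_i}+F(m)\Big].
\end{equation}
Here $F$ collects the sets $A$ with at least two elements. It is nonnegative and nonincreasing in each $m_i$. The criterion of \cite{btt} is $V(M)$, where $M$ is the random allocation.

We write $\|\cdot\|_r$ for the $L^r$ norm and use the following inequality of Rio \cite{rio}. If $r\ge2$, $X,Y\in L^r$ and $E(Y\mid X)=0$, then
\begin{equation}\label{rio}
\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2 .
\end{equation}

\subsection{An identity for the variance under sequential allocation}

A \emph{procedure} makes $T$ tests and then reports an estimate $\hat R$ of finite variance. The component $I_l$ tested at step $l$ may depend on the past and on an independent randomization. Let $M_i$ be the total number of tests of component $i$. The procedure is \emph{unbiased} if $E_p\hat R=f(p)$ for all $p\in(0,1)^N$. Let $\xi_l$ be the outcome of test $l$, centered at $p_{I_l}$ and divided by $\sigma_{I_l}$. The $\xi_l$ are martingale differences with conditional variance one.

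\begin{proposition}\label{identity}
Put $Z=(Rs/T)\sum_l\xi_l$ and $\Delta=\hat R-R-Z$. Every unbiased procedure satisfies
\[
\Var\hat R=Q+E\Delta^2 .
\]
\end{proposition}

\begin{proof}
Write $p+h\sigma$ for the vector $(p_i+h_i\sigma_i)$. Whatever the design, its likelihood ratio with respect to $p$ is $\prod_l(1+h_{I_l}\xi_l)$. Unbiasedness gives the polynomial identity
\begin{equation}\label{LR}
E\Big[\hat R\prod_l(1+h_{I_l}\xi_l)\Big]=f(p+h\sigma).
\end{equation}
Its linear part yields $E[\hat R\sum_l\xi_l]=Rs$. Thus $E\hat RZ=Q=EZ^2$, and $EZ=0$.
\end{proof}

\subsection{Plug-in estimates for the subsystem $S_j$}

Fix integers $m_i\ge1$. Let $X_i$ be independent binomial $(m_i,p_i)$ variables, and put
\begin{equation}\label{xx}
\bar x_i=\frac{X_i}{m_i},\qquad x_i=\frac{X_i+1}{m_i+2}.
\end{equation}
For $i,k\in S_j$ let $\rho_{ik}=\min\{1/\sigma_k,\ g_k/(g_i\sigma_i)\}$, and define
\[
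B_j(m)=2\prod_{i\in S_j}\Big(1+\frac1{m_i\sigma_i^2}\Big),\quad
U_i(m)=\sum_{k\in S_j}\frac{\rho_{ik}^2}{m_k},\quad
W_j(m)=\sum_{i\in S_j}\frac{g_i^2}{m_i}.
\]
These formulas also make sense for positive real $m_i$. The inequalities $\rho_{ik}^2\le\sigma_k^{-2}$ and $\rho_{ik}^2\le t_k/(t_i\sigma_i\sigma_k)$ give
\begin{equation}\label{U}
U_i(m)\le B_j(m),\qquad U_i(t)\le\beta_i/t_i .
\end{equation}
Let also $F_j(m)=R_j^{-2}\Var f_j(\bar x)-W_j(m)\ge0$.

\begin{proposition}\label{plug}
For every integer $r\ge2$ there is $c$, depending only on $r$, such that for $i\in S_j$ and $B=B_j(m)$:
\begin{itemize}
\item[(a)] $\|g_i(x)/g_i\|_r+\|g_i/g_i(x)\|_r\le B^c$;
\item[(b)] $\|g_i(x)/g_i-1\|_r+\|\sigma_i/\sigma(x_i)-1\|_r\le B^c\,U_i(m)^{1/2}$;
\item[(c)] $(r-1)\|f_j(\bar x)/R_j-1\|_r^2\le B^c\,W_j(m)$;
\item[(d)] $F_j(m)\le B^c\sum_{k\in S_j}g_k^2\,U_k(m)/m_k$.
\end{itemize}
\end{proposition}

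\begin{proof}
The value of $c$ may change from line to line. Since $B\ge2$, constant factors are absorbed in $B^c$.

\emph{Relative moments.} Let $X$ be binomial $(m,p)$. From $EX^r\le mp\,E(X+1)^{r-1}$ we get, by induction, $\|X\|_r\le mp+r-1$. Shifting the index in the binomial sum gives $E\prod_{l=1}^r(X+l)^{-1}\le(mp)^{-r}$. Moreover
\[
(X+1)^{-r}\le\prod_{l=1}^r(X+l)^{-1}+c\prod_{l=1}^{r+1}(X+l)^{-1}.
\]
Hence the $r$th moments of $\bar x_i/p_i$, $x_i/p_i$ and $p_i/x_i$ are at most $(1+1/(m_i\sigma_i^2))^c$. The same holds with failures in place of successes.

Let $G\not\equiv0$ be a multi-affine function of the coordinates in $S_j$, nonnegative on the cube. Interpolation from the vertices shows that $G(z)/G(p)$ is a convex combination of products $\prod_i\phi_i$, where each $\phi_i$ is $z_i/p_i$ or $(1-z_i)/q_i$. The weights do not depend on $z$. Jensen's inequality and independence therefore give
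\begin{equation}\label{rel}
\|G(z)\|_r\le B^cG(p),\qquad \|1/G(x)\|_r\le B^c/G(p),
\end{equation}
where each $z_i$ may be $x_i$, $\bar x_i$ or $p_i$. Apply this to $z_i$, $1-z_i$, $f_j$ and $\partial_if_j$. H\"older's inequality then proves (a).

\emph{Fluctuations.} Call $(\lambda_k)$ \emph{admissible} for $G$ if there are multi-affine $G_k$ with $|\partial_kG|\le G_k$ on the cube and $\sigma_kG_k(p)\le\lambda_kG(p)$. We claim that then, for $z=x$ or $z=\bar x$,
\begin{equation}\label{fluct}
\|G(z)/G(p)-1\|_r\le B^c\Big(\sum_k\lambda_k^2/m_k\Big)^{1/2}.
\end{equation}
Write
\[
G(z)-G(p)=\sum_k(z_k-p_k)\,\partial_kG(z_1,\dots,z_{k-1},p_k,p_{k+1},\dots).
\]
By (\ref{rel}), the $k$th derivative has norm at most $B^c\lambda_kG(p)/\sigma_k$, and it is independent of $z_k$. Split $z_k-p_k$ into $z_k-Ez_k$ and a bias of size at most $1/m_k$. Bernstein's inequality gives
\[
\|z_k-Ez_k\|_r\le c(\sigma_k\sqrt{m_k}+1)/m_k\le B^c\sigma_k/\sqrt{m_k}.
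\]
The centered terms are martingale differences, so (\ref{rio}) bounds their sum as required. The bias terms contribute at most $B^cG(p)\sum_k\lambda_k/(\sigma_km_k)$. The Cauchy--Schwarz inequality and $\sum_k1/(m_k\sigma_k^2)\le B$ complete the proof of (\ref{fluct}).

For $G=f_j$, the choice $G_k=\partial_kf_j$ shows that $(g_k)$ is admissible. This proves (c). By (\ref{gbound}) we have $g_k\le\rho_{ik}$, so $(\rho_{ik})_k$ is admissible for $f_j$ too. It is admissible for $z_i$ and $1-z_i$ because $\rho_{ii}=1/\sigma_i$. For $G=\partial_if_j$ and $k\neq i$ there are two choices of $G_k$, namely
\[
\partial_if_j|_{z_k=0}+\partial_if_j|_{z_k=1}
\qquad\text{and}\qquad
\partial_kf_j|_{z_i=0}+\partial_kf_j|_{z_i=1}.
\]
Their values at $p$ are at most $\partial_if_j(p)/\sigma_k^2$ and $\partial_kf_j(p)/\sigma_i^2$. The better choice satisfies
\begin{equation}\label{second}
|\partial_i\partial_kf_j|\le G_k,\qquad \sigma_i\sigma_kG_k(p)\le R_j\,g_i\,\rho_{ik}.
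\end{equation}
Thus $(\rho_{ik})_k$ is admissible for all four functions from which $g_i$ is built. Part (b) follows from (\ref{rel}), (\ref{fluct}), H\"older's inequality and, for $a,b>0$,
\[
|ab-1|\le b|a-1|+|b-1|,\quad |a^{-1}-1|=|a-1|/a,\quad |\sqrt a-1|\le|a-1|.
\]

Finally, expand $\Var f_j(\bar x)$ as in (\ref{V}). The sets containing two given indices $i\ne k$ contribute
\[
\frac{\sigma_i^2\sigma_k^2}{m_im_k}\,E\big(\partial_i\partial_kf_j(\bar x)\big)^2
\le B^cR_j^2\,\frac{g_i^2\rho_{ik}^2}{m_im_k},
\]
by (\ref{rel}) and (\ref{second}). Summing over $i$ and $k$ proves (d).
\end{proof}

\section{Lower bounds for the variance of the estimated reliability}\label{lower}

The first bound holds at every $p$ and for every sample size.

\begin{theorem}\label{point}
Let $T\ge2$, and let $A_k$ be the coefficient of $h^k$ in the polynomial $f(p_1+h\sigma_1,\dots,p_N+h\sigma_N)$. Put $\kappa=2A_2/A_1$. Every unbiased procedure satisfies
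\[
\Var\hat R\ge\sum_{k=1}^T A_k^2\Big/\binom Tk\ge Q\Big(1+\frac{\kappa^2}{2T}\Big).
\]
Moreover $\kappa\ge s-2\sqrt\Lambda$.
\end{theorem}

\begin{proof}
Successive conditioning gives $E\prod_l(1+h\xi_l)(1+h'\xi_l)=(1+hh')^T$. So the elementary symmetric polynomials of $\xi_1,\dots,\xi_T$ are orthogonal, and the one of degree $k$ has squared norm $\binom Tk$. By (\ref{LR}), its inner product with $\hat R$ is $A_k$. Bessel's inequality gives the first bound. The terms $k=1,2$ give the second, since $A_1=Rs$.

In $2A_2=\sum_{i\ne k}\sigma_i\sigma_k\partial_i\partial_kf$, the pairs from different subsystems contribute $R(s^2-\sum_js_j^2)$. By (\ref{second}), the other pairs contribute at least $-R\sum_js_jL_j$. The last claim follows from $s_j\le L_j\le\sqrt\Lambda$.
\end{proof}

The second bound shows that the whole of $D$ is needed for each parallel--series system with reliable components and no dominant subsystem.

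\begin{theorem}\label{local}
Consider a parallel--series system and a point $p^0$ at which $p_i\ge3/4$ for all $i$ and $s_j\le s/3$ for all $j$. Suppose that, for some number $d$ and all large $T$, there is an unbiased procedure with $\Var\hat R\le Q(1+d/T)$ throughout a fixed open neighborhood $\mathcal U$ of $p^0$. Then $d\ge D(p^0)/150$.
\end{theorem}

\begin{proof}
Put $w_i=g_i/s=\sigma_i\partial_if/(Rs)$. Proposition \ref{identity} gives $\|\Delta\|_2\le Rs\sqrt d/T$ on $\mathcal U$.

We first show that $M_i/T\to w_i$ in probability at each $p\in\mathcal U$. Let $p'$ be obtained by adding $\sigma_i/\sqrt T$ to $p_i$. The likelihood ratio of $p$ to $p'$ has second moment at most $(1+O(1/T))^T=O(1)$ under $p'$. Hence both $\Delta(p)$ and $\Delta(p')$ are $O(1/T)$ in probability under $p$. If $X_k$ counts the successes of component $k$, then $Z=T^{-1}\sum_k(Rs/\sigma_k)(X_k-M_kp_k)$. The coefficients $Rs/\sigma_k$ are smooth in $p$, and $X_k-M_kp_k=O_P(\sqrt T)$. Therefore
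\[
\sqrt T\,\big(\Delta(p)-\Delta(p')\big)=Rs\,(w_i-M_i/T)+O_P(T^{-1/2}),
\]
which proves the assertion. In particular, the polynomials $\mu_i(p)=E_pM_i/T$ converge boundedly to $w_i$ on $\mathcal U$.

Fix a symmetric matrix $\theta$. Put $Y_i=\sum_{l:I_l=i}\xi_l$ and
\[
\Psi=\sum_{l\ne l'}\theta_{I_lI_{l'}}\xi_l\xi_{l'}=Y^\top\theta Y-\sum_l\theta_{I_lI_l}\xi_l^2 .
\]
This centered variable is obtained by applying $\sum\theta_{ik}\partial_{h_i}\partial_{h_k}$ to the likelihood ratio at $h=0$. Apply the same operator to (\ref{LR}) and to the identity $E_{p+h\sigma}Z(p)=Rs\sum_ih_i\mu_i(p+h\sigma)$. This computes $E\Delta\Psi$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{pre}
\Big|\sum_{i,k}\theta_{ik}\Big(\frac{\sigma_i\sigma_k\partial_i\partial_kf}{Rs}-2\sigma_k\partial_k\mu_i\Big)\Big|\le\sqrt d\,\frac{\|\Psi\|_2}T .
\end{equation}
The martingale $Y$ has bounded increments, and its predictable covariance divided by $T$ tends in probability to $\operatorname{diag}(w_i)$. By the martingale central limit theorem \cite[Chapter 3]{hh}, $Y/\sqrt T$ is asymptotically normal with this covariance. Also $T^{-1}\sum_l\theta_{I_lI_l}\xi_l^2\to\sum_i\theta_{ii}w_i$ in probability. By (\ref{rio}), $\Psi/T$ is bounded in $L^4$, locally uniformly in $p$. Hence $E\Psi^2/T^2\to2\sum\theta_{ik}^2w_iw_k$.

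Integrate (\ref{pre}) against a smooth probability density with compact support in $\mathcal U$, and integrate the terms $\partial_k\mu_i$ by parts. Let $T\to\infty$, and then shrink the support to $p^0$. At $p^0$ we obtain, for every symmetric $\theta$,
\begin{equation}\label{lim}
\Big|\sum_{i,k}\theta_{ik}v_iv_kJ_{ik}\Big|\le\Big(2d\sum_{i,k}(\theta_{ik}v_iv_k)^2\Big)^{1/2},
\end{equation}
where $v=(\sqrt{w_i})$ is a unit vector and
\begin{align*}
J_{ik}&=\frac1{v_iv_k}\Big(\frac{\sigma_i\sigma_k\partial_i\partial_kf}{Rs}-2\sigma_k\partial_kw_i\Big)\\
&=-\frac{\sigma_i\sigma_k\partial_i\partial_kf}{R\sqrt{g_ig_k}}
+\mathbf 1_{i=k}\frac{p_i-q_i}{\sigma_i}+v_i\,\frac{2\sigma_k\partial_k\log(Rs)}{v_k}.
\end{align*}
The first term of the last line equals $-sv_iv_k$ if $i$ and $k$ lie in different subsystems. It equals $(p_ip_k/(\sigma_i\sigma_k))^{1/2}$ if $i\neq k$ lie in the same subsystem, and it vanishes if $i=k$. Thus $J=G+vz^\top$ for some vector $z$, where $G$ is symmetric and block diagonal. Since $p_i\ge 3/4$, each entry of its block $G^{(j)}$ is at least $\frac12(\sigma_i\sigma_k)^{-1/2}$. In the Frobenius norm, $\|G\|^2\ge\Lambda/4$.

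Let $P=I-vv^\top$, and take $\theta_{ik}=(PGP)_{ik}/(v_iv_k)$ in (\ref{lim}). Then
\[
2d\ge\|PGP\|^2\ge\|G\|^2-2|Gv|^2\ge\sum_j\Big(1-\frac{2s_j}s\Big)\|G^{(j)}\|^2\ge\frac\Lambda{12}.
\]
So $\Lambda\le24d$. Theorem \ref{point} gives $s\le\sqrt{2d}+2\sqrt\Lambda$, whence $s^2\le126d$.
\end{proof}

\section{The hybrid five stage design for the system $S$}\label{design}

By Proposition \ref{identity}, the error $\hat R-R$ should be close to $Z$. So every test of component $i$, including the early ones, should have a weight close to $\alpha_i^*=Rs/(T\sigma_i)$, and there should be about $t_i$ such tests. Note that
\begin{equation}\label{alpha}
\alpha_i^*t_i=\partial_if(p),\qquad(\alpha_i^*\sigma_i)^2=Q/T.
\end{equation}

Fix an integer $K\ge1$. Assume $T\ge64N$ and put $\ell=\lfloor T/(64N)\rfloor$. A \emph{pilot} consists of the following four stages.

\begin{description}
\item[Stage 0.] Test component $i$ until it has shown both $K$ successes and $K$ failures, but at most $\ell$ times. Let $\tau_i$ be the number of tests. For $i\in S_j$ put
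\[
b_i=\min\Big\{\ell,\ \Big\lceil\sqrt{\tau_i}\sum_{k\in S_j}\sqrt{\tau_k}\Big\rceil\Big\}\ge\tau_i .
\]
\item[Stages 1, 2, 3.] At stage $k$, make $m_i^{(k)}$ new tests of component $i$. From these tests alone compute $\bar x^{(k)}$ and $x^{(k)}$ by (\ref{xx}), and the predictor $t_i^{(k)}=Tg_i(x^{(k)})/s(x^{(k)})$. The sample sizes are
\[
m_i^{(1)}=b_i,\qquad m_i^{(2)}=b_i+\Big\lfloor\sqrt{b_it_i^{(1)}}\Big\rfloor,\qquad
m_i^{(3)}=b_i+\big\lfloor t_i^{(2)}/16\big\rfloor .
\]
\end{description}
Let $\nu_i$ and $X_i$ be the numbers of tests and of successes of component $i$ in the whole pilot. Put
\[
\hat t_i=t_i^{(3)},\qquad m_i^{(4)}=b_i+\lfloor\hat t_i/16\rfloor,\qquad
\alpha_i=\frac{f(\bar x^{(3)})\,s(x^{(3)})}{T\sigma(x_i^{(3)})}.
\]
Run two independent pilots side by side, and mark the quantities of the second by a prime. Since $\sum_ib_i\le T/64$ and $\sum_i(b_it_i^{(1)})^{1/2}\le T/8$, each pilot uses at most $T/4$ tests. Hence the numbers $u_i=\nu_i+\nu_i'+m_i^{(4)}$ have sum at most $3T/4$.

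\begin{description}
\item[Stage 4.] Divide $T-\sum_iu_i$ in proportion to $d_i=(\hat t_i-u_i)^+$. Round each share up or down so that the total is kept. The corrector $M_i$ is $u_i$ plus the share of component $i$. Make $\nu_i''=M_i-\nu_i-\nu_i'\ge m_i^{(4)}$ new tests of component $i$, and let $y_i$ be their mean.
\end{description}
The estimator is
\[
\hat R=f(y)+\sum_i\alpha_i'\,(X_i-\nu_iy_i)+\sum_i\alpha_i\,(X_i'-\nu_i'y_i).
\]
The procedure uses only $K$, $T$ and the structure of the system. Our main result is the following.

\begin{theorem}\label{main}
There are absolute constants $K$ and $C$ with the following property. For every series connection of coherent subsystems and every $T\ge64N$, the five stage design makes exactly $T$ tests and $\hat R$ is unbiased. At every $p\in(0,1)^N$ for which
\begin{equation}\label{hyp}
T\ge\max\{128\,KNH,\ s^2\},
\end{equation}
one has
\[
Q\le\Var\hat R\le Q\Big(1+\frac{CD}T\Big)
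\qquad\text{and}\qquad \|V(M)-Q\|_2\le\frac{CD}T\,Q .
\]
\end{theorem}

For a fixed system and fixed $p$, condition (\ref{hyp}) holds for all large $T$. So $T(\Var\hat R-Q)=O(1/T)$, and the criterion $V(M)$ of \cite{btt} obeys the same bound in $L^2$.

\begin{proof}
By construction $\sum_iM_i=T$. Given both pilots, the $y_i$ are independent with means $p_i$. The conditional mean of $\hat R$ is therefore
\[
R+\sum_i\alpha_i'(X_i-\nu_ip_i)+\sum_i\alpha_i(X_i'-\nu_i'p_i).
\]
The pilots are independent and $E(X_i-\nu_ip_i)=0$, so $\hat R$ is unbiased. Proposition \ref{identity} gives $\Var\hat R\ge Q$.

From now on assume (\ref{hyp}). Then $\ell\ge KH$, $\Lambda\le T$ and $\eps:=D/T\le2$. For a random variable $Y$ and a deterministic $a>0$, write $Y\pre a$ if for every $r$ there is $K_r$ such that
\[
\|Y\|_r\le C_{r,K}\,a\qquad\text{for each }K\ge K_r.
\]
The numbers $K_r$ and $C_{r,K}$ must not depend on the system, on $p$ or $T$, or on the indices $i,j$. Such relations can be summed over any number of indices, by Minkowski's inequality. A bounded number of them can be multiplied, by H\"older's inequality. The constant $K$ is fixed at the end.

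Define
\[
\gamma_i=\min\{\beta_i,\ell\},\qquad a_i=\gamma_i+t_i,\qquad
\eps_i=\min\{1,\beta_i/t_i\}+\eps\le3 .
\]
We have $\gamma_i\le a_i\min\{1,\beta_i/t_i\}\le2\beta_i$, and so
\begin{equation}\label{sums}
\sum_ia_i\le2T,\qquad\sum_ia_i\eps_i\le4\eps T,\qquad
a_i\sqrt{\eps_i}\ge\max\{1,\gamma_i,\sqrt{\gamma_it_i}\}.
\end{equation}

\medskip\noindent\emph{Step 1: the outcome of Stage 0.}
Put $B_j=B_j(b)$. These variables are independent. We show that
\begin{equation}\label{floor}
b_i\pre\gamma_i,\qquad1/b_i\pre1/\gamma_i,\qquad B_j\pre1.
\end{equation}
For $i\in S_j$ let $\chi_i=\sigma_i\sqrt{\tau_i}$ and $\pi_i=1/(\sigma_iL_j)$, and put $\bar\chi=\sum_{k\in S_j}\pi_k\chi_k$. The $\pi_i$ sum to one over $S_j$, and $b_i=\min\{\ell,\lceil\beta_i\chi_i\bar\chi\rceil\}$.

The time $\tau_i$ is at most a sum of $2K$ geometric variables with means at most $\sigma_i^{-2}$. Hence $\chi_i\pre1$. In the other direction, let $\tau$ be the waiting time for $K$ occurrences of the rarer outcome, whose probability is $\mu\le2\sigma_i^2$. The negative binomial law gives
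\[
E\prod_{l=1}^r(\tau-l)^{-1}=\mu^r\prod_{l=1}^r(K-l)^{-1}\qquad(r<K).
\]
Since $\tau_i\ge\min\{\tau,\ell\}$ and $\ell\sigma_i^2\ge K$, it follows that $\|\chi_i^{-2}\|_r\le5/K$ for $K\ge2r$. By convexity, $\bar\chi\pre1$ and $1/\bar\chi\pre1$. This proves the first two relations in (\ref{floor}).

For the third, fix $r$ and take $K\ge5(r+1)^2$. Then $z=\chi_i/(r+1)$ satisfies $\|1/z\|_{2r+1}\le1$. For $a\ge0$ we have $(1+az)(1+a/z)\ge(1+a)^2$, and therefore
\[
e^{-a\chi_i}\le(1+az)^{-r-1}\le(1+a/z)^{r+1}(1+a)^{-2r-2}.
\]
Consequently
\begin{equation}\label{laplace}
E\big[(1+a/\chi_i)^re^{-a\chi_i}\big]\le\frac{E(1+a/z)^{2r+1}}{(1+a)^{2r+2}}\le\frac1{1+a}.
\end{equation}
Let $\Phi(\theta)=\prod_{i\in S_j}(1+\theta\pi_i/\chi_i)^r$. Since
\[
\frac1{b_i\sigma_i^2}\le\frac1{\ell\sigma_i^2}+\frac{\pi_i}{\chi_i\bar\chi}
\]
and $\ell\ge H$, we have $B_j^r\le(2e)^r\Phi(1/\bar\chi)$. If $\bar\chi\ge1$, then $\Phi(1/\bar\chi)\le\Phi(1)$, and $E\Phi(1)\le\prod_i(1+\pi_i)^r\le e^r$. Otherwise some $\theta\in\{2,4,8,\dots\}$ has $1\le\theta\bar\chi\le2$, and then $\Phi(1/\bar\chi)\le e^2\Phi(\theta)e^{-\theta\bar\chi}$. For each fixed $\theta$, independence and (\ref{laplace}) give
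\[
E\big[\Phi(\theta)e^{-\theta\bar\chi}\big]\le\prod_{i\in S_j}(1+\theta\pi_i)^{-1}\le1/\theta .
\]
Summing over $\theta$ yields $E\Phi(1/\bar\chi)\le e^r+e^2$, which proves (\ref{floor}).

\medskip\noindent\emph{Step 2: accuracy of the predictors.}
Given the past, each later stage is a fixed allocation $m\ge b$. So Proposition \ref{plug} applies conditionally, with $B_j$ in place of $B$. By part (a), $(g_i(x^{(k)})/g_i)^{\pm1}\pre1$ for $k=1,2,3$. The ratio $s(x^{(k)})/s$ is an average of the ratios $g_i(x^{(k)})/g_i$ with weights $t_i/T$. By convexity,
\begin{equation}\label{crude}
\big(s(x^{(k)})/s\big)^{\pm1}\pre1,\qquad\big(t_i^{(k)}/t_i\big)^{\pm1}\pre1 .
\end{equation}
Together with (\ref{U}), this gives $U_i(b)\pre1$ and $U_i(t^{(k)})\pre\beta_i/t_i$. Because $b_i\ge1$,
\[
m_i^{(2)}\ge\big(b_it_i^{(1)}\big)^{1/2},\qquad m_i^{(3)}\ge t_i^{(2)}/16,\qquad m_i^{(4)}\ge t_i^{(3)}/16 .
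\]
The Cauchy--Schwarz inequality gives $U_i(m^{(2)})^2\le U_i(b)U_i(t^{(1)})$. Also $U_i(m^{(k)})\le U_i(b)$ for each $k$. Hence
\begin{equation}\label{Uk}
U_i(m^{(2)})\pre\eps_i^{1/2},\qquad U_i(m^{(3)})\pre\eps_i,\qquad U_i(m^{(4)})\pre\eps_i .
\end{equation}
By part (b), $g_i(x^{(k)})/g_i-1\pre\eps_i^{\vartheta}$, where $\vartheta=1/4$ for $k=2$ and $\vartheta=1/2$ for $k=3$. Concavity and (\ref{sums}) give $\sum_i(t_i/T)\eps_i^\vartheta\le(4\eps)^\vartheta$. So $s(x^{(k)})/s-1\pre\eps^\vartheta$, and with (\ref{crude}) we obtain
\begin{equation}\label{fine}
t_i^{(2)}/t_i-1\pre\eps_i^{1/4},\qquad\hat t_i/t_i-1\pre\eps_i^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: products over the subsystems.}
Fix an exponent $c$. Let $m$ be $m^{(3)}$ or $m^{(4)}$, and put $\omega_j=B_j^cW_j(m)$. We claim that
\begin{equation}\label{prod}
\sum_j\omega_j\pre s^2/T,\qquad\prod_j(1+\omega_j)\pre1,
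\end{equation}
with constants which may depend on $c$. The first relation follows from $1/m_i\pre1/t_i$ and $\sum_ig_i^2/t_i=s^2/T$.

For the second, let $x$ be the estimate which determines $m$, that is, $x^{(2)}$ or $x^{(3)}$. Let $E_*$ denote expectation given the history before the stage which produces $x$. Put
\[
\lambda_j=\frac{s_j}{\sqrt T},\quad\zeta_j=\frac{s_j(x)}{\sqrt T},\quad\zeta=\sum_j\zeta_j,\quad
Y_j=\sum_{i\in S_j}\frac{g_i}{s_j}\,\frac{g_i}{g_i(x)} .
\]
Then $\sum_j\lambda_j\le1$ and $W_j(m)\le16\zeta\lambda_jY_j$. Under $E_*$ the pairs $(\zeta_j,Y_j)$ are independent.

We first bound the exponential moments of $\zeta$. The variables $1/(\sqrt T\sigma(x_i))$ are conditionally independent. They lie in $[0,1]$, because $\sigma(x_i)^{-2}$ exceeds the sample size of the stage by at most $4$. The bound $E(X+1)^{-1}\le1/((k+1)p)$ for a binomial $(k,p)$ variable gives $E_*\sigma(x_i)^{-2}\le2\sigma_i^{-2}$. So the conditional means of these variables sum over $S_j$ to at most $\sqrt2L_j/\sqrt T\le2$. By (\ref{gbound}), $E_*e^{2\theta\zeta_j}\le\exp(2e^{2\theta})$ for every $\theta>0$. The Cauchy--Schwarz inequality and Proposition \ref{plug}(a) with $r=2$ now give
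\[
E_*e^{\theta\zeta_j}\le1+\theta E_*\big[\zeta_je^{\theta\zeta_j}\big]\le1+C_\theta\lambda_jB_j^{c_0},
\]
where $c_0$ is absolute. Multiply over $j$ and use the independence of the $B_j$. Once $K$ exceeds an absolute constant, we get $Ee^{\theta\zeta}\le C_{\theta,K}$ for every $\theta$.

Next fix $r$, and let $k\ge1$ be an integer. Apply Proposition \ref{plug}(a) to the $Y_j$ under $E_*$, and again use the independence of the $B_j$. For $K$ large in terms of $r$ and $c$, there is $C_1=C_1(r,c,K)$ such that
\[
\Big\|\prod_j\big(1+16k\lambda_jB_j^cY_j\big)\Big\|_{2r}\le\prod_j(1+C_1k\lambda_j)\le e^{C_1k}.
\]
Split according to $k=\lceil\zeta\rceil$ and apply the Cauchy--Schwarz inequality:
\[
E\prod_j(1+\omega_j)^r\le\sum_{k\ge1}e^{rC_1k}\,P(\zeta>k-1)^{1/2}.
\]
The exponential moment with $\theta=2rC_1+2$ bounds this series. This proves (\ref{prod}).

We draw two consequences. Given the history before Stage 3, the ratios $f_j(\bar x^{(3)})/R_j$ are independent with mean one. By Proposition \ref{plug}(c) and (\ref{rio}), their squared conditional $L^r$ norms are at most $1+\omega_j$, with $m=m^{(3)}$ and $c=c(r)$. Apply (\ref{rio}) to the martingale of their partial products. The squared conditional $L^r$ norm of $f(\bar x^{(3)})/R-1$ is then at most $(\sum_j\omega_j)\prod_j(1+\omega_j)$. Thus $f(\bar x^{(3)})/R-1\pre\sqrt\eps$. With Step 2 and Proposition \ref{plug}(b), this gives
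\begin{equation}\label{weights}
\alpha_i/\alpha_i^*-1\pre\sqrt{\eps_i}.
\end{equation}

Now take $m=m^{(4)}$. We have $F=\prod_j(1+W_j+F_j)-1-\sum_jW_j$, and $W_j+F_j\le\omega_j$ by part (c) with $r=2$. Hence
\[
F(m^{(4)})\le\sum_jF_j(m^{(4)})+\Big(\sum_j\omega_j\Big)^2\prod_j(1+\omega_j).
\]
By part (d) and (\ref{Uk}), the first sum is $\pre\sum_ig_i^2\eps_i/t_i$, which is at most $4\eps s^2/T$ by (\ref{sums}). By (\ref{prod}), the second term is $\pre(s^2/T)^2\le\eps s^2/T$. Therefore
\begin{equation}\label{Fbound}
R^2F(m^{(4)})\pre\eps Q .
\end{equation}

\medskip\noindent\emph{Step 4: the final allocation.}
From the definitions,
\[
u_i\le5b_i+4b_i'+\sqrt{b_it_i^{(1)}}+\sqrt{b_i't_i^{\prime(1)}}
+\frac{t_i^{(2)}+t_i^{\prime(2)}+\hat t_i}{16}.
\]
The first four terms are $\pre a_i\sqrt{\eps_i}$, by (\ref{sums}), (\ref{floor}) and (\ref{crude}). Each of the three predictors $z$ in the last term satisfies $z\le2t_i+t_i(z/t_i-1)^2$. By (\ref{fine}), $(z/t_i-1)^2\pre\sqrt{\eps_i}$. Since $6/16<1$, we get $(u_i-t_i)^+\pre a_i\sqrt{\eps_i}$. Using (\ref{fine}) again, $(u_i-\hat t_i)^+\pre a_i\sqrt{\eps_i}$. The Cauchy--Schwarz inequality and (\ref{sums}) give
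\[
\Omega:=\sum_i(u_i-\hat t_i)^+\pre T\sqrt\eps .
\]
We have $\sum_kd_k=T-\sum_ku_k+\Omega\ge T/4$. Before rounding, the share of component $i$ is $d_i(1-\Omega/\sum_kd_k)$. It follows that
\[
|M_i-\hat t_i|\le(u_i-\hat t_i)^++4\hat t_i\Omega/T+1 .
\]
Also $\nu_i''\ge\max\{b_i,\hat t_i/16\}$. Altogether,
\begin{equation}\label{alloc}
M_i-t_i\pre a_i\sqrt{\eps_i},\qquad\nu_i+\nu_i'\pre a_i,\qquad1/\nu_i''\pre1/a_i .
\end{equation}

\medskip\noindent\emph{Step 5: the variance.}
Using (\ref{alpha}), write $\Delta=\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where
\begin{align*}
\Delta_1&=f(y)-R-\sum_i\partial_if(p)(y_i-p_i),&
\Delta_2&=\sum_i(\alpha_i'-\alpha_i^*)(X_i-\nu_ip_i),\\
\Delta_3&=\sum_i(\alpha_i-\alpha_i^*)(X_i'-\nu_i'p_i),&
\Delta_4&=\sum_i\alpha_i^*\eta_i\,(y_i-p_i),
\end{align*}
and
\[
\eta_i=t_i-M_i-(\alpha_i'/\alpha_i^*-1)\nu_i-(\alpha_i/\alpha_i^*-1)\nu_i'.
\]
By (\ref{weights}) and (\ref{alloc}), $\eta_i\pre a_i\sqrt{\eps_i}$.

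Conditioning on the pilots and using (\ref{V}) and (\ref{Fbound}), we get
\[
E\Delta_1^2=R^2EF(\nu'')\le R^2EF(m^{(4)})\pre\eps Q.
\]
The variables $X_i-\nu_ip_i$ are final values of orthogonal martingales. They have variances $\sigma_i^2E\nu_i$ and are independent of the second pilot. Hence
\[
E\Delta_2^2=E\Delta_3^2=\frac QT\sum_iE(\alpha_i/\alpha_i^*-1)^2\,E\nu_i\pre\frac QT\sum_ia_i\eps_i\le4\eps Q.
\]
Conditioning on the pilots once more,
\[
E\Delta_4^2=\frac QT\sum_iE\frac{\eta_i^2}{\nu_i''}\pre\frac QT\sum_ia_i\eps_i\le4\eps Q.
\]
By Proposition \ref{identity}, $\Var\hat R-Q\pre\eps Q$. Since $\sum_iM_i=\sum_it_i=T$, formula (\ref{V}) also gives
\[
V(M)-Q=\frac QT\sum_i\frac{(M_i-t_i)^2}{M_i}+R^2F(M)\pre\eps Q,
\]
by (\ref{Fbound}) and (\ref{alloc}). Take $r=2$ in these last two relations, and fix $K$ large enough for both. The theorem follows.
\end{proof}

\section{Application to large systems}\label{examples}

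Consider first $n$ parallel subsystems of $k$ components each, all with failure probability $q=1-p\le1/4$. The experimenter does not know that the reliabilities are equal. Here
\[
\Lambda=NH=\frac{nk^2}{pq},\qquad s=\frac{nk\,q^k}{1-q^k}\sqrt{\frac pq}.
\]
Theorem \ref{main} gives $\Var\hat R\le Q(1+CD/T)$ for all $T\ge128KD$. For $n\ge3$, Theorem \ref{local} shows that no unbiased procedure can replace $CD$ by a number below $D/150$ on a neighborhood of this point. The example of the introduction is the case $k=2$, $q=n^{-1/2}$, for which $D\sim4n^{3/2}$.

Consider next all coherent systems of a given size. For a given structure, take the supremum of $\Var\hat R/Q-1$ over all $p$ with $p_iq_i\ge\delta$ for every $i$. Then take the infimum over unbiased procedures. Let $\mathcal E(N,\delta,T)$ be the largest resulting value among coherent structures with $N$ components.

\begin{proposition}
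Let $T\ge N\ge2$ and $0<\delta\le1/4$. Then
\[
\mathcal E(N,\delta,T)\ge\frac{N^2}{32\,\delta T},
\qquad\text{and}\qquad
\mathcal E(N,\delta,T)\le\frac{2CN^2}{\delta T}\quad\text{if }T\ge\frac{128KN^2}\delta .
\]
In particular, $\mathcal E(N,\delta,T)\to0$ if and only if $\delta T/N^2\to\infty$.
\end{proposition}

\begin{proof}
Each of $s^2$, $\Lambda$ and $NH$ is at most $N^2/\delta$, so Theorem \ref{main} gives the upper bound. For the lower bound take a parallel system with $p_i=p\ge1/2$ and $pq=\delta$. In Theorem \ref{point} we then have $\kappa^2=(N-1)^2p/q\ge N^2/(16\delta)$.
\end{proof}

The five stage design attains this rate without knowing $\delta$.

\section{Conclusion}

The first order limit of \cite{btt} has been replaced by a finite sample inequality for the true variance of an unbiased estimator, with an excess of optimal order. The proof rests on three points:
\begin{itemize}
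\item an exact expression for the excess over $Q$ under any sequential design;
\item relative moment bounds which hold for every coherent subsystem;
\item two independent pilots, whose sizes adapt to the reliabilities and whose observations all enter the estimate with nearly optimal weights.
\end{itemize}
Series--parallel systems are covered by exchanging success and failure. We have not tried to make $K$ and $C$ small, and we report no simulations. The lower bounds concern unbiased procedures, and they match the upper bound only up to an absolute factor. The term $NH$ in (\ref{hyp}) has the right order in the worst case. We do not know whether it can always be replaced by $\Lambda$.

\end{document}
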